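\documentclass[aip,jmp,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Entanglement can lower the Wehrl entropy and the output entropy of multimode quantum Gaussian channels at fixed spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least Wehrl entropy, and the least output entropy of quantum Gaussian channels, among the $n$-mode states with a given spectrum.
For one mode, the optimum is achieved by the passive state.
We prove that for any $n\ge3$ and any $k$ there is a spectrum for which the infimum cannot be approached by mixtures of pure states with Schmidt rank at most $k$, even if each pure state may use its own bipartition and its own passive transformation of the modes.
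In particular, neither the states diagonal in a product basis nor the separable states suffice.
This holds for the Wehrl entropy and for $n$ copies of any one-mode attenuator, amplifier, additive-noise or phase-contravariant channel that is neither constant nor the identity.
We also prove that passive states are optimal up to $2\ln n+O(1)$ among the finite-energy states with the same spectrum, provided that thermal states are optimal at fixed input entropy.
This hypothesis is known for the Wehrl entropy, the attenuators, the additive-noise channels and the entanglement-breaking channels of the above families.
\end{abstract}
\maketitle

\section{Introduction}
Quantum Gaussian channels describe the loss, the amplification and the noise that affect optical signals \cite{holevo}.
The heterodyne measurement reads these signals, and the entropy of its outcome is the Wehrl entropy \cite{wehrl,lieb}.
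Many limits to optical communication depend on how small the output entropy of these maps can be when the input is mixed.

For one mode the answer is known in a strong form.
Among the inputs with a given spectrum, the output entropy is minimized by the passive state, which has the eigenvalues arranged in decreasing order along the Fock basis \cite{passive,depalma}.
This rearrangement theorem underlies the proof that thermal states are optimal among the inputs with a given entropy \cite{onemode}.
It has recently been applied to Toeplitz operators \cite{abreu1} and extended to a single spin \cite{abreu2}.

For $n$ modes, De Palma, Trevisan and Giovannetti \cite{source} proved that thermal states minimize the Wehrl entropy at fixed von Neumann entropy.
They proved the same for Gaussian channels when the input is diagonal in a product basis.
This restriction has since been removed for entanglement-breaking channels \cite{eb} and, in recent preprints, for attenuators \cite{epni} and additive-noise channels \cite{beigi}.
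In all these cases entangled inputs give no advantage at fixed entropy.

Much less is known at fixed spectrum.
The output of a two-mode passive state need not majorize the outputs of the other states with the same spectrum \cite{lossy}, but both states in that counterexample are diagonal in the Fock basis.
The results of Ref.~\cite{source} then suggest a question: \emph{can any multimode state be replaced by a state with the same spectrum that is diagonal in some product basis and has no larger output entropy?}
Such a rearrangement would extend the theorem of Ref.~\cite{source} to all inputs, and would be the natural multimode form of the one-mode theory.

We show that for three or more modes the answer is negative, even for entanglement-breaking channels and for the heterodyne measurement.
Moreover, no bound on the Schmidt number restores it.

In \autoref{sec:gqs}, we fix the notation.

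In \autoref{sec:passive}, we turn the fixed-entropy inequality into a formula for the fixed-spectrum infimum with error $O(\ln n)$ (Theorem \ref{thm:passive}).
This limits the advantage that entanglement can give.

In \autoref{sec:pure}, we show that for almost pure spectra the problem becomes finite-dimensional (Theorem \ref{thm:reduction}).

In \autoref{sec:resonance}, we tune the spectrum so that many Fock states compete for the same eigenvalue, and prove that only superpositions of all of them are optimal (Theorem \ref{thm:resonance}).

In \autoref{sec:main}, we combine these two results and prove that entanglement is necessary (Theorem \ref{thm:main}).

Open problems are collected in \autoref{sec:concl}, and four technical Lemmas are proven in Appendix \ref{app:lem}.

\section{Gaussian quantum systems}\label{sec:gqs}
We consider $n$ modes with ladder operators $\hat a_1,\ldots,\hat a_n$, Fock basis $\{|\mu\rangle\}_{\mu\in\mathbb N^n}$ and coherent states $\{|z\rangle\}_{z\in\mathbb C^n}$, and we use multi-index notation.
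Let $N$ be the total photon number, $\mathcal H_j$ its eigenspace with eigenvalue $j$, and $\Pi_j$ the projector onto $\mathcal H_j$.
Thus $\Pi_0$ is the vacuum, and $\Pi_{\le d}$, $\Pi_{>d}$ and $\Pi_{[1,j]}$ are the obvious sums.
The passive unitaries represent $U(n)$, and act irreducibly on each $\mathcal H_j$.
We put $S(X)=-\Tr X\ln X$ for any trace-class $X\ge0$.
The one-mode thermal state $\omega_E$ with energy $E$ has entropy $g(E)=(E+1)\ln(E+1)-E\ln E$.

Let $\mathcal E_\lambda$ and $\mathcal A_\kappa$ be the quantum-limited attenuator and amplifier.
Throughout the paper, $\Phi$ is one of the following maps, and $F(\rho):=S(\Phi(\rho))$.
\begin{itemize}
\item $\Phi=(\mathcal A_\kappa\circ\mathcal E_\lambda)^{\otimes n}$, with $0<\lambda\le1\le\kappa$ and $(\lambda,\kappa)\neq(1,1)$.
It sends $\omega_E^{\otimes n}$ to $\omega_{aE+b}^{\otimes n}$, where $a=\kappa\lambda$ and $b=\kappa-1$.
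\item The heterodyne measurement $\Phi(\rho)(z)=\langle z|\rho|z\rangle$.
On its outputs $\Tr$ means $\int\mathrm d^{2n}z/\pi^n$, so that $F$ is the Wehrl entropy $W$.
\end{itemize}
The first family contains all the attenuators, amplifiers and additive-noise channels, except the identity and the constant channels \cite{holevo}.
A nonconstant phase-contravariant channel is a channel of the first family followed by the transposition, which does not change $F$, so it is covered as well.
We call $\Phi$ \emph{pure-loss} if $\kappa=1$, and \emph{noisy} in all the other cases, including the heterodyne measurement.
The functional $F$ is concave, and invariant under displacements and passive unitaries.

For an operator $X$ that commutes with $N$ and has bounded photon number, the reduced $l$-photon operator $X^{(l)}$ on $\mathcal H_l$ is defined by
\begin{equation}
\langle\mu|X^{(l)}|\nu\rangle=\Tr\left[\hat a^\mu X\hat a^{\dag\nu}\right]\big/\sqrt{\mu!\,\nu!}\;.
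\end{equation}
If $X$ acts on $\mathcal H_j$, this is $\binom jl$ times its partial trace over $j-l$ photons.
Hence $X\mapsto X^{(l)}$ is $U(n)$-covariant, and for $|\alpha|=|\beta|=j$
\begin{equation}\label{eq:rdm}
(|\alpha\rangle\langle\beta|)^{(l)}=\sum_{|\nu|=j-l}\sqrt{\binom\alpha\nu\binom\beta\nu}\;|\alpha-\nu\rangle\langle\beta-\nu|\;,\qquad
\Pi_j^{(l)}=\binom{n+j-1}{j-l}\Pi_l\;.
\end{equation}
For $X$ acting on $\mathcal H_j$ we also have
\begin{equation}\label{eq:loss}
\mathcal E_\lambda^{\otimes n}(X)=\sum_{l=0}^j\lambda^l(1-\lambda)^{j-l}X^{(l)}\;.
\end{equation}

\begin{defn}[bounded Schmidt number]\label{def:S}
A \emph{splitting} is a decomposition $\mathbb C^n=A\oplus A^\perp$ into nonzero orthogonal subspaces.
It factorizes the Hilbert space into the Fock spaces of $A$ and $A^\perp$, with photon numbers $N_A$ and $N_{A^\perp}$.
Let $\mathcal V_k$ be the set of the vectors with Schmidt rank at most $k$ for at least one splitting.
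Let $\mathcal S_k$ be the trace-norm closed convex hull of the corresponding pure states.
\end{defn}
This definition combines the Schmidt number \cite{terhal} with mode-independent entanglement \cite{sperling}.
The set $\mathcal S_k$ is invariant under displacements and passive unitaries.
Already $\mathcal S_1$ contains every state that is separable across some bipartition of the modes, and hence every state diagonal in a product basis.

\section{Approximate optimality of passive states}\label{sec:passive}
Let $f(x)=g(a\,g^{-1}(x)+b)$ for the channels, and $f(x)=\ln(g^{-1}(x)+1)+1$ for the heterodyne measurement.
The optimality of thermal states at fixed entropy reads
\begin{equation}\label{eq:cmoe}
F(\rho)\ge n\,f(S(\rho)/n)\qquad\text{for any $n$-mode state $\rho$ with finite energy.}
\end{equation}
This is proven in Ref.~\cite{source} for the Wehrl entropy, in Ref.~\cite{eb} for the entanglement-breaking channels, in Ref.~\cite{epni} for the attenuators and in Ref.~\cite{beigi} for the additive-noise channels.
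We use \eqref{eq:cmoe} only in this section.

The function $f$ is convex (Ref.~\cite{source}, Appendix A), and $\Delta(x):=f(x)-x$ has a finite limit for $x\to\infty$.
Therefore $\Delta$ is nonincreasing.
We put $D=\Delta(0)-\Delta(\infty)$, which equals $g(b)-\ln a$ for the channels and $1$ for the heterodyne measurement.
We order the Fock basis by nondecreasing photon number, with ties broken arbitrarily.
The passive rearrangement $\rho^\downarrow$ has the eigenvalues of $\rho$ in decreasing order along this basis.

\begin{thm}[passive states are optimal up to a logarithm]\label{thm:passive}
Let $\Phi$ satisfy \eqref{eq:cmoe}.
Let $\rho$ be a state with finite energy and eigenvalues $p_1\ge p_2\ge\ldots$, and let
\begin{equation}
\Lambda(p):=S(\rho)+n\sum_{j\ge1}p_j\,\Delta\left(\frac{\ln j}{n}\right)\;.
\end{equation}
Then
\begin{equation}
F(\rho)\ge\Lambda(p)-1-\ln(nD+1)\;,\qquad F(\rho^\downarrow)\le\Lambda(p)+\ln(4n)\;.
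\end{equation}
In particular, $W(\rho^\downarrow)\le W(\rho)+\ln\left(4e\,n(n+1)\right)$.
\begin{proof}
Let $\Delta_j=n\Delta(n^{-1}\ln j)$.
We partition the indices into the at most $nD+1$ sets $I_s=\{j:s\le\Delta_1-\Delta_j<s+1\}$ with $s\in\mathbb N$.
Accordingly $\rho=\sum_sr_s\rho_s$, where $r_s=\sum_{j\in I_s}p_j$ and each $\rho_s$ is a state with finite energy.
Since $S(\rho_s)\le\sup_{j\in I_s}\ln j$, \eqref{eq:cmoe} gives $F(\rho_s)-S(\rho_s)\ge\Delta_1-s-1$.
This is at least $\Delta_j-1$ for any $j\in I_s$.
The first claim follows from $F(\rho)\ge\sum_sr_sF(\rho_s)$ and $S(\rho)\le\sum_sr_sS(\rho_s)+\ln(nD+1)$.

Let $\pi_j$ be the uniform mixture of the first $j$ Fock states, and let the last of them have $d$ photons.
We claim that
\begin{equation}\label{eq:count}
\ln j\le n\,g(d/n)\le\ln j+\ln(4n)\;.
\end{equation}
This is trivial for $d=0$.
For $d\ge1$ it follows from $\frac{d}{n+d}\binom{n+d}{n}<j\le\binom{n+d}n$ and from the standard bounds (Ref.~\cite{macwilliams}, Chapter 10, Lemma 7)
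\begin{equation}
\sqrt{\frac{n+d}{8nd}}\;e^{n\,g(d/n)}\le\binom{n+d}n\le e^{n\,g(d/n)}\;.
\end{equation}
Gaussian outputs maximize the entropy at given energy, so $F(\pi_j)\le n\,f(g(d/n))$.
Then \eqref{eq:count} gives $F(\pi_j)-S(\pi_j)\le\Delta_j+\ln(4n)$.

We have $\rho^\downarrow=\sum_jq_j\pi_j$ with $q_j=j(p_j-p_{j+1})$.
The data-processing inequality for the Holevo information of this ensemble gives
\begin{equation}
F(\rho^\downarrow)-S(\rho)\le\sum_jq_j\left(F(\pi_j)-S(\pi_j)\right)\le\sum_jq_j\Delta_j+\ln(4n)\;.
\end{equation}
Finally, $\Delta_j\le\frac1j\sum_{i\le j}\Delta_i$ implies $\sum_jq_j\Delta_j\le\sum_ip_i\Delta_i$.
\end{proof}
\end{thm}

\begin{rem}
Theorem \ref{thm:passive} can improve \eqref{eq:cmoe} by a term linear in $n$.
Fix $s>0$, and let $\rho$ have one eigenvalue $1/2$ and $\lceil e^{2ns}\rceil$ further equal eigenvalues.
Then the infimum of $F$ is $\frac n2(f(0)+f(2s))+O(\ln n)$, while \eqref{eq:cmoe} gives only $n\,f(s)+O(1)$.
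\end{rem}

\section{Almost pure spectra}\label{sec:pure}
The \emph{block orbit} of an operator $\bigoplus_jX_j$, with $X_j$ acting on $\mathcal H_j$, is the set of the operators $\bigoplus_jU_jX_jU_j^\dag$, where each $U_j$ is an arbitrary unitary on $\mathcal H_j$.

We fix a state $R_*=\bigoplus_{j=1}^dR_{*j}$ such that
\begin{equation}\label{eq:gap}
\min\operatorname{spec}R_{*j}>\max\operatorname{spec}R_{*j+1}\;,\qquad j=1,\ldots,d-1\;.
\end{equation}
Let $\mathcal P$ be its block orbit, and let $\mathcal O_\epsilon$ be the set of \emph{all} the states with the same spectrum as $(1-\epsilon)\Pi_0+\epsilon R_*$.
For $R\in\mathcal P$ we define
\begin{equation}\label{eq:G}
G(R):=\begin{cases}
-\frac12\sum_{l=1}^dt^l\Tr\left(R^{(l)}\right)^2&\text{if $\Phi$ is noisy,}\\
S\left(\Pi_{>0}\,\Phi(R)\,\Pi_{>0}\right)&\text{if $\Phi$ is pure-loss,}
\end{cases}
\end{equation}
where $t=a^2/(b(b+1))$ for the noisy channels and $t=1$ for the heterodyne measurement.

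\begin{thm}[reduction to finite dimension]\label{thm:reduction}
Let $\epsilon\to0$ along a sequence, and let $\rho_\epsilon\in\mathcal O_\epsilon$ satisfy $F(\rho_\epsilon)\le\inf_{\mathcal O_\epsilon}F+\epsilon^3$.
Then, after displacing each $\rho_\epsilon$ and passing to a subsequence, $\epsilon^{-1}\Pi_{>0}\,\rho_\epsilon\,\Pi_{>0}$ converges in trace norm to a minimizer of $G$ on $\mathcal P$.
\begin{proof}
The constants $c,C>0$ do not depend on $\epsilon$ or on the parameter $\delta$ below.
We write $\rho_\epsilon=(1-\epsilon)\Psi+\epsilon R$, where $\Psi$ is pure and $R$ is orthogonal to $\Psi$ and has the spectrum of $R_*$.
We displace $\rho_\epsilon$ so that the vacuum is a coherent state closest to $\Psi$, and put
\begin{equation}
x^2:=1-\Tr\Psi\,\Pi_0\;,\qquad y:=\sum_{j=1}^d\Tr\left(R_*-R\right)\Pi_{[1,j]}\;.
\end{equation}
We have $\|\Psi-\Pi_0\|_1=2x$ and $\Tr R\,\Pi_0\le x^2$.

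Let $P_j$ be the spectral projector of $R$ for the nonzero eigenvalues of $R_{*1},\ldots,R_{*j}$.
From \eqref{eq:gap}, the $j$-th term of $y$ is at least $c\Tr P_j(1-\Pi_{[1,j]})$.
For $j<d$ this trace equals $\Tr(1-P_j)\Pi_{[1,j]}$, since the two projectors have the same rank.
Hence any unit eigenvector of $R$ whose eigenvalue is nonzero and belongs to $R_{*j}$ lies within $C\sqrt y$ of $\mathcal H_j$.
Projecting and orthonormalizing these vectors, we find $R_0\in\mathcal P$ with
\begin{equation}\label{eq:R0}
\|R-R_0\|_1\le C\sqrt y\;,\qquad\text{and moreover}\qquad\Tr R\,\Pi_{>d}\le y\;.
\end{equation}
For any strictly increasing $\zeta$ with $\zeta(0)=0$, summation by parts gives
\begin{equation}\label{eq:energy}
\Tr R\,\zeta(\min(N,d+1))\ge\Tr R_*\,\zeta(N)+c\,y-C\,x^2\;.
\end{equation}
Since $\Tr\Psi\,\Pi_{>0}=x^2$ and $\mathcal P$ is compact, it suffices to prove along a subsequence that
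\begin{equation}\label{eq:goal}
x^2=o(\epsilon)\;,\qquad y\to0\;,\qquad G(R_0)\to\min G\;.
\end{equation}

\emph{Noisy case: upper bound.}
Let $\omega=\Phi(\Pi_0)$ and $S_0=S(\omega)$.
We have $\Phi^\dag(-\ln\omega)=S_0+\gamma N$, with $\gamma=a\ln(1+1/b)$ for the channels and $\gamma=1$ for the heterodyne measurement.
Let $E_*=\Tr R_*N$ and $\varphi(u)=(1+u)\ln(1+u)-u\ge0$.
For $R'\in\mathcal P$ the output $\Phi(R')$ commutes with $\omega$, hence
\begin{equation}
F\left((1-\epsilon)\Pi_0+\epsilon R'\right)=S_0+\epsilon\gamma E_*-\Tr\omega\,\varphi\left(\epsilon\left(\Phi(R')\,\omega^{-1}-1\right)\right)\;.
\end{equation}
We choose $R'$ minimizing $G$.
Fatou's lemma and Lemma \ref{lem:kernel} give
\begin{equation}\label{eq:upper}
F(\rho_\epsilon)-S_0-\epsilon\gamma E_*\le\epsilon^2\min G+o(\epsilon^2)\;.
\end{equation}

\emph{Noisy case: a regularized form.}
For $0<\delta\le1$ let $K_u=(\omega+\delta+u)^{-1}$, and
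\begin{equation}
\langle X,Y\rangle:=\int_0^\infty\Tr\left[\Phi(X)^\dag K_u\,\Phi(Y)\,K_u\right]\mathrm du\;,\qquad\|X\|_\delta^2:=\langle X,X\rangle\;.
\end{equation}
This form is positive semidefinite and $U(n)$-invariant.
Let $\theta=1/50$.
We claim that for any self-adjoint trace-class $X$, $Y$ and any state $\sigma$ with at most $d$ photons
\begin{subequations}
\begin{align}
|\langle X,Y\rangle|&\le\delta^{-1}\|X\|_1\|Y\|_1\;,\label{eq:e1}\\
|\langle\sigma,Y\rangle|&\le C\delta^{-\theta}\|Y\|_1\;,\label{eq:e2}\\
\|X\|_\delta&\le C\delta^{-\theta}\|X\|_1+\delta^{-1/2}\left\|\Pi_{>d}X\Pi_{>d}\right\|_1\;,\label{eq:e3}\\
\Phi^\dag(-\ln(\omega+\delta))&\ge S_0+\gamma\min(N,d+1)-C\delta^{1-\theta}\;.\label{eq:e4}
\end{align}
\end{subequations}
The first bound holds because $\|\Phi(X)\|_1$ and $\|\Phi(X)\|_\infty$ are both at most $\|X\|_1$.
For the others, we choose $E>0$ such that $\Phi(\omega_E^{\otimes n})$ is proportional to $\omega^{1-\theta/2}$.
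Since $\Pi_{\le d+1}\le C\omega_E^{\otimes n}$,
\begin{equation}\label{eq:dom}
\Phi(\Pi_{\le d+1})\le C\,\omega^{1-\theta/2}\;.
\end{equation}
Then $0\le\int K_u\Phi(\sigma)K_u\,\mathrm du\le C\omega^{1-\theta/2}(\omega+\delta)^{-1}\le C\delta^{-\theta}$, which proves \eqref{eq:e2}.

The operator $X-\Pi_{>d}X\Pi_{>d}$ is a sum over $|\mu|\le d$ of terms $|\mu\rangle\langle v|$ and their adjoints, with $\|v\|\le\|X\|_1$.
For $T=\Phi(|\mu\rangle\langle v|)$, complete positivity gives $TT^\dag\le\|v\|^2\,\Phi(\pr\mu)$.
Using \eqref{eq:dom} and $K_u\le\omega^{\theta-1}(\delta+u)^{-\theta}$, we get
\begin{equation}
\int_0^\infty\Tr\left[T^\dag K_uTK_u\right]\mathrm du\le\int_0^\infty\frac{\Tr\left[K_uTT^\dag\right]}{\delta+u}\,\mathrm du\le C\,\|v\|^2\,\delta^{-\theta}\Tr\omega^{\theta/2}\;.
\end{equation}
Since $\Tr\omega^{\theta/2}<\infty$, this and \eqref{eq:e1} prove \eqref{eq:e3}.

By covariance, the left-hand side of \eqref{eq:e4} is a function of $N$.
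It is nondecreasing, because the output photon number (or $|z|^2$) is stochastically increasing in the input photon number.
On $N\le d+1$ it differs from $S_0+\gamma N$ by at most $\Tr[\Phi(\Pi_{\le d+1})\ln(1+\delta/\omega)]$.
This is at most $C\delta^{1-\theta}$ by \eqref{eq:dom} and $\ln(1+u)\le Cu^{1-\theta}$, and \eqref{eq:e4} follows.

\emph{Noisy case: lower bound.}
Let $\eta_\delta(u)=\delta\ln\delta-(u+\delta)\ln(u+\delta)$ and $\sigma_s=(1-\epsilon)\Psi+sR$.
The function $-u\ln u-\eta_\delta(u)$ is increasing, hence
\begin{align}
F(\rho_\epsilon)&\ge S(\Phi(\sigma_0))+\Tr\eta_\delta(\Phi(\sigma_\epsilon))-\Tr\eta_\delta(\Phi(\sigma_0))\nonumber\\
&=S(\Phi(\sigma_0))-\epsilon-\int_0^\epsilon\Tr\left[\Phi(R)\ln(\Phi(\sigma_s)+\delta)\right]\mathrm ds\nonumber\\
&\ge S(\Phi(\sigma_0))-\epsilon-\epsilon\Tr\left[\Phi(R)\ln(\omega+\delta)\right]-\int_0^\epsilon\langle R,\sigma_s-\Pi_0\rangle\,\mathrm ds\;.
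\end{align}
In the last step we have bounded the logarithm, which is operator concave, by its tangent at $\omega+\delta$.
We have $S(\Phi(\sigma_0))=(1-\epsilon)F(\Psi)+\epsilon-\epsilon^2/2+O(\epsilon^3)$, and $F(\Psi)\ge S_0+cx^2$ from Lemma \ref{lem:stab}.
With \eqref{eq:e4} and \eqref{eq:energy}, we get for small $\epsilon$
\begin{align}\label{eq:lower}
F(\rho_\epsilon)-S_0-\epsilon\gamma E_*&\ge c\left(x^2+\epsilon y\right)-C\epsilon\,\delta^{1-\theta}-\epsilon\left|\langle R,\Psi-\Pi_0\rangle\right|\nonumber\\
&\quad+\frac{\epsilon^2}2\left(2\langle R,\Pi_0\rangle-1-\langle R,R\rangle\right)-C\epsilon^3\;.
\end{align}

We use \eqref{eq:lower} twice.
First, we take $\delta=\epsilon^{1/4}$.
From \eqref{eq:e1}, \eqref{eq:upper} and $2\epsilon^{3/4}x\le\frac c2x^2+C\epsilon^{3/2}$ we get
\begin{equation}
x^2+\epsilon y\le C\epsilon^{6/5}\;,
\end{equation}
which proves the first two claims of \eqref{eq:goal}.

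Second, we take $\delta=\epsilon^{21/20}$, so that $\delta^{1-\theta}=o(\epsilon)$ and $\delta^{-\theta}\le\epsilon^{-1/40}$.
Now \eqref{eq:e3} and \eqref{eq:R0} give
\begin{equation}
\|\Psi-\Pi_0\|_\delta\le C\epsilon^{-1/40}x\;,\qquad\|R-R_0\|_\delta\le C\epsilon^{-17/40}\sqrt y\;.
\end{equation}
Since $R_0$ commutes with $N$, in $\langle R_0,\Psi-\Pi_0\rangle$ we can replace $\Psi$ by $\sum_j\Pi_j\Psi\Pi_j$, whose trace-norm distance from $\Pi_0$ is $2x^2$.
Then \eqref{eq:e2} and the Cauchy--Schwarz inequality give
\begin{equation}
\epsilon\left|\langle R,\Psi-\Pi_0\rangle\right|+\epsilon^2\|R-R_0\|_\delta^2\le C\left(\epsilon^{39/40}x^2+\epsilon^{1/20}x\sqrt{\epsilon y}+\epsilon^{3/20}\,\epsilon y\right)\;,
\end{equation}
and these terms are absorbed by $c(x^2+\epsilon y)$.
By \eqref{eq:e2}, both $\langle R_0,R-R_0\rangle$ and $\langle\Pi_0,R-R_0\rangle$ are $O(\epsilon^{-1/40}\sqrt y)=o(1)$.
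By dominated convergence, $\langle R_0,\Pi_0\rangle=\Tr[\Phi(R_0)\,\omega(\omega+\delta)^{-1}]\to1$.
By Lemma \ref{lem:kernel}, $\langle R_0,R_0\rangle\le\Tr[\Phi(R_0)^2\omega^{-1}]=1-2G(R_0)$.
The right-hand side of \eqref{eq:lower} is therefore at least $\epsilon^2G(R_0)-o(\epsilon^2)$, and \eqref{eq:upper} completes the proof of \eqref{eq:goal}.

\emph{Pure-loss case.}
Let $\zeta(j)=1-(1-\lambda)^j$ and $\ell_*=\Tr R_*\zeta(N)$.
The same test states as above give
\begin{equation}\label{eq:upperloss}
F(\rho_\epsilon)\le\epsilon\,\ell_*(1-\ln\epsilon)+\epsilon\min G+O(\epsilon^2)\;.
\end{equation}
We write $\Phi(\rho_\epsilon)=(1-\ell)\pr\chi\oplus\epsilon\,\Xi$, where $1-\ell$ is the largest eigenvalue.
The entropy of this state is at least $-\ln(1-\ell)$ and at least $-\ell\ln\ell$, so \eqref{eq:upperloss} implies $\ell\le\epsilon\,\ell_*+o(\epsilon)$.
On the other hand, Lemma \ref{lem:stab} gives
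\begin{equation}
\ell\ge cx^2+\epsilon\left(1-\langle\chi|\Phi(R)|\chi\rangle\right)\;.
\end{equation}
Thus $x^2=O(\epsilon)$, and both $\Phi(\rho_\epsilon)$ and $\pr\chi$ are within $O(\sqrt\epsilon)$ of $\Pi_0$ in trace norm.
Since $1-\Tr\Pi_0\Phi(R)=\Tr R\,\zeta(N)$, \eqref{eq:energy} now gives
\begin{equation}\label{eq:ell}
\ell\ge\epsilon\,\ell_*+c\left(x^2+\epsilon y\right)-C\epsilon^{3/2}\;.
\end{equation}
Hence $x^2=o(\epsilon)$, $y\to0$ and $\Tr\Xi\to\ell_*$.

Along a subsequence, $R$ and $R_0$ converge to some $R'\in\mathcal P$.
The operator $\Xi$ dominates the compression of $\Phi(R)$ to $\chi^\perp$.
This compression converges to $\Pi_{>0}\Phi(R')\Pi_{>0}$, which has trace $\ell_*$, so $\Xi$ has the same limit in trace norm.
By \eqref{eq:ell} and the lower semicontinuity of the entropy,
\begin{equation}
F(\rho_\epsilon)=\ell\,(1-\ln\epsilon)+\epsilon\,S(\Xi)+O(\epsilon^2)\ge\epsilon\,\ell_*(1-\ln\epsilon)+\epsilon\,G(R')-o(\epsilon)\;.
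\end{equation}
Comparing with \eqref{eq:upperloss} we get $G(R')=\min G$.
\end{proof}
\end{thm}

\section{Resonant Fock states}\label{sec:resonance}
We fix $n\ge3$, $k\ge1$ and an integer $m\ge n$, and put
\begin{equation}
d=nm\;,\qquad\xi=(2,1,\ldots,1,-n)\in\mathbb Z^n\;,\qquad\alpha(j)=(m,\ldots,m)+j\,\xi\;.
\end{equation}
The entries of $\xi$ sum to zero, and no proper nonempty subset of them does.
Let $J$ be the interval of the integers $j$ with $\alpha(j)\in\mathbb N^n$.
For $j\in J$ we write $|e_j\rangle=|\alpha(j)\rangle\in\mathcal H_d$.

Given weights $w_1,\ldots,w_{d-1}>0$, we define the $U(n)$-invariant form
\begin{equation}
B(X,Y):=\sum_{l=1}^{d-1}w_l\Tr\left[X^{(l)\dag}\,Y^{(l)}\right]\;.
\end{equation}
By \eqref{eq:rdm}, $B$ is nonnegative on any pair of matrix units of the Fock basis, and vanishes if exactly one of them is diagonal.
We will assume that
\begin{equation}\label{eq:pair}
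B(X,X)>B(Z,Z)\quad\text{for}\quad X=|e_0\rangle\langle e_1|+|e_1\rangle\langle e_0|\;,\quad Z=\pr{e_0}-\pr{e_1}\;.
\end{equation}

Let $\mathcal C$ be the cone of the finite sums $\sum_i\pr{v_i}$, where each $v_i\in\mathcal V_{k+1}$ has at most $2d$ photons.
It is $U(n)$-invariant.
It is also closed, since the admissible unit vectors form a compact subset of a finite-dimensional space.

\begin{thm}[resonance]\label{thm:resonance}
Let us assume \eqref{eq:pair} and $|J|\ge k+2$.
Then there is a self-adjoint $Y_*=\bigoplus_{j=1}^dY_{*j}$ with $Y_{*d}\ge0$ such that any maximizer $Y$ of $B(Y,Y)$ on the block orbit of $Y_*$ has $Y_d\notin\mathcal C$.
\begin{proof}
We will use twice an elementary selection principle.
If $F_1$ and $F_2$ are continuous on a compact metric space, any limit point for $\tau\downarrow0$ of maximizers of $F_1+\tau F_2$ maximizes $F_2$ among the maximizers of $F_1$.

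\emph{Choice of the frequencies.}
We choose $h\in\mathbb R^n$ generic in $\xi^\perp$, so that the only integer vectors orthogonal to $h$ are the integer multiples of $\xi$.
Since $\sum_p|\xi_p|=2n>4$, the differences $h_p-h_q$ with $p\ne q$ are nonzero and all distinct.
Let $h_i$ be the smallest entry of $h$, and let $P_*$ be the projector onto the Fock state with two photons, both in mode $i$.

Let $\hat h=\sum_ph_p\hat a_p^\dag\hat a_p$.
Its eigenspace in $\mathcal H_d$ with eigenvalue $h\cdot\alpha(0)$ is spanned by the vectors $e_j$.
Let $\Pi_+$ be the projector onto its eigenspaces in $\mathcal H_d$ with larger eigenvalue.

\emph{The problem on the resonant subspace.}
For $L>0$ and $h'\in\mathbb R^n$, let $H$ and $H'$ be the diagonal operators on $\mathcal H_1$ with entries $h$ and $h'$.
For a unit vector $\phi=\sum_{j\in J}\phi_je_j$ we put
\begin{equation}
\Theta(\phi):=2B\left(H'-LP_*+\Pi_+,\,\pr\phi\right)+B\left(\pr\phi,\pr\phi\right)\;.
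\end{equation}
The first term is linear in the variables $|\phi_j|^2$.
From \eqref{eq:rdm},
\begin{equation}\label{eq:pot}
2B\left(H'-LP_*,\pr{e_j}\right)=2w_1\,h'\cdot\alpha(j)-4Lw_1\alpha_i(j)-Lw_2\,\alpha_i(j)\left(\alpha_i(j)-1\right)\;.
\end{equation}
For any $L$ and any real $s_0$ we can then choose $h'$ such that \eqref{eq:pot} equals $s_0j-Lw_2\xi_i^2\,j(j-1)$ up to a constant.
We fix $s_0$, independently of $L$, so that $\Theta(e_0)=\Theta(e_1)$.
On the span of $e_0$ and $e_1$ we then have
\begin{equation}
\Theta(\phi)=\Theta(e_0)+|\phi_0|^2|\phi_1|^2\left(B(X,X)-B(Z,Z)\right)\;.
\end{equation}
By \eqref{eq:pair} and the selection principle with $\tau=1/L$, we can fix $L$ so large that any maximizer of $\Theta$ has $\phi_0\phi_1\ne0$.

We claim that any maximizer has $\phi_j\neq0$ for all $j\in J$.
The quartic part of $\Theta$ has nonnegative coefficients, so we can replace each $\phi_j$ by $|\phi_j|$.
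If the claim fails, there are three consecutive indices in $J$ such that $\phi_j>0$ and exactly one of $\phi_{j-1}$ and $\phi_{j+1}$ vanishes.
The coefficient of $\phi_{j-1}\phi_j^2\phi_{j+1}$ is at least $B(|e_{j+1}\rangle\langle e_j|,|e_j\rangle\langle e_{j-1}|)$.
This is strictly positive, since the reduced $n$-photon operators of both arguments have a positive entry in row $(2,1,\ldots,1,0)$ and column $(0,\ldots,0,n)$.
Replacing the vanishing component by a small $u>0$ and normalizing then increases $\Theta$ by at least $cu-O(u^2)$, a contradiction.

\emph{The resulting projector is not in $\mathcal C$.}
Let $\phi$ maximize $\Theta$, and suppose that $\Pi_++\pr\phi\in\mathcal C$.
The vectors in a decomposition of this projector span its range.
After rescaling, one of them is therefore $v=\phi+\Pi_+v\in\mathcal V_{k+1}\cap\mathcal H_d$.

Let $A\oplus A^\perp$ be a splitting for $v$.
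The components of $v$ with different values of $N_A$ also have different values of $N_{A^\perp}$, so at most $k+1$ of them are nonzero.
Hence $\mathsf q(N_A)\,v=0$ for a monic polynomial $\mathsf q$ of degree $k+1$.
We write $N_A=\sum_{p,q}\pi_{pq}\,\hat a_p^\dag\hat a_q$, where $\pi$ is the projector onto $A$, and decompose $\mathsf q(N_A)\,v$ into eigenvectors of $\hat h$.
This is the usual passage to initial forms of polynomials.
\begin{itemize}
\item If $\pi$ is diagonal, the component with eigenvalue $h\cdot\alpha(0)$ is $\mathsf q(N_A)\,\phi$.
No proper partial sum of the entries of $\xi$ vanishes, so $N_A$ takes $|J|\ge k+2$ distinct values on the vectors $e_j$.
This component is then nonzero.
\item If $\pi$ is not diagonal, let $(p,q)$ minimize $h_p-h_q$ among the pairs with $\pi_{pq}\ne0$.
The minimum is negative because $\pi$ is Hermitian, and it is attained only once.
The component with eigenvalue $h\cdot\alpha(0)+(k+1)(h_p-h_q)$ is then $(\pi_{pq}\,\hat a_p^\dag\hat a_q)^{k+1}\phi$.
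It is nonzero, since the integers $\alpha_q(j)$ are distinct and one of them is at least $k+1$.
\end{itemize}
Both cases contradict $\mathsf q(N_A)\,v=0$.

\emph{Choice of the spectrum.}
Let $Y_*=H+\tau\left(H'-LP_*+\Pi_++\pr{e_0}\right)$.
Up to a passive unitary, any element of its block orbit is $Y=H+\tau\left(H'-LP_2+P_d\right)$.
Here $P_2$ is a rank-one projector on $\mathcal H_2$, and $P_d$ is a projector on $\mathcal H_d$ of rank $\Tr\Pi_++1$.
We have
\begin{align}
B(Y,Y)&=B(H,H)+2\tau\,w_1\Tr\left[\hat h\left(H'-LP_2+P_d\right)\right]\nonumber\\
&\quad+\tau^2B\left(H'-LP_2+P_d,\,H'-LP_2+P_d\right)\;.
\end{align}
The term linear in $\tau$ is maximal exactly when $P_2=P_*$ and $P_d=\Pi_++\pr\phi$, with $\phi$ in the span of the vectors $e_j$.
On this set, the coefficient of $\tau^2$ is $\Theta(\phi)$ up to a constant.
By the selection principle, for $\tau\downarrow0$ no limit point of the maximizing $P_d$ belongs to $\mathcal C$.
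Since $\mathcal C$ is closed, the claim holds for any small enough $\tau>0$.
\end{proof}
\end{thm}

\section{Entanglement advantage at fixed spectrum}\label{sec:main}
We can now answer the question of the introduction.
\begin{thm}[no bounded Schmidt number suffices]\label{thm:main}
Let $n\ge3$ and $k\ge1$.
Let $F$ be the $n$-mode Wehrl entropy, or the output entropy of $n$ copies of a one-mode attenuator, amplifier, additive-noise or phase-contravariant channel that is neither constant nor the identity.
Then there is a spectrum with finitely many nonzero eigenvalues such that the set $\mathcal O$ of the states with this spectrum satisfies
\begin{equation}\label{eq:main}
\inf_{\rho\in\mathcal O}F(\rho)<\inf_{\rho\in\mathcal O\cap\mathcal S_k}F(\rho)\;.
\end{equation}
In particular, some state in $\mathcal O$ has strictly smaller $F$ than all the separable states in $\mathcal O$, including those diagonal in a product basis.
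\begin{proof}
Let $M=\sum_{j=1}^{d-1}2^{-j}\Pi_j$.
If $\Phi$ is noisy, we put $r=1$ and $w_l=t^l$.
If $\Phi$ is pure-loss, we write $\Phi(M)=\sum_l\sigma_l\Pi_l$ and put
\begin{equation}\label{eq:weights}
r=\frac1{1-\lambda}\;,\qquad w_l=\frac{(\lambda r)^{2l}}{\sigma_l}\;.
\end{equation}
From Lemmas \ref{lem:pair} and \ref{lem:weights}, we can fix $m$ so large that \eqref{eq:pair} holds and $|J|\ge k+2$.

Let $Y_*$ be as in Theorem \ref{thm:resonance}.
For $Y$ in its block orbit and $s>0$, we define
\begin{equation}
R(Y):=\frac{M+s\,r^NY}{z_s}\;,\qquad z_s:=\Tr\left[M+s\,r^NY_*\right]\;.
\end{equation}
For small $s$, $R_*=R(Y_*)$ is a state that satisfies \eqref{eq:gap}, and the states $R(Y)$ form its block orbit $\mathcal P$.

The traces of the operators $Y^{(l)}$ do not depend on $Y$, and each $M^{(l)}$ is proportional to $\Pi_l$.
The $d$-photon contribution to $G$ depends only on the spectrum of $Y_d$, so it is constant.
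In the pure-loss case, \eqref{eq:loss} shows that the $l$-photon block of $z_s\Phi(R(Y))$ is $\sigma_l\Pi_l+s(\lambda r)^lY^{(l)}$, with $\sigma_l>0$ for $l<d$.
Expanding in $s$, we get in both cases
\begin{equation}
G(R(Y))=c_1(s)-c_2\,s^2B(Y,Y)+O(s^3)
\end{equation}
uniformly in $Y$, where $c_1(s)$ and $c_2>0$ do not depend on $Y$.
By Theorem \ref{thm:resonance} and compactness, we can fix $s$ so small that no minimizer of $G$ on $\mathcal P$ has its $d$-photon block in $\mathcal C$.

We claim that \eqref{eq:main} holds with $\mathcal O=\mathcal O_\epsilon$ for any small enough $\epsilon$.
Otherwise, there is a sequence $\rho_\epsilon\in\mathcal O_\epsilon\cap\mathcal S_k$ to which Theorem \ref{thm:reduction} applies.
Displacements preserve $\mathcal S_k$, so we can assume that $\epsilon^{-1}\Pi_{>0}\rho_\epsilon\Pi_{>0}$ converges to a minimizer $R$ of $G$.
The vacuum is a product vector for any splitting, hence $\Pi_{>0}$ maps $\mathcal V_k$ into $\mathcal V_{k+1}$.
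Therefore $R$ is a trace-norm limit of finite sums $\sigma=\sum_i\pr{v_i}$ with $v_i\in\mathcal V_{k+1}$.

For $u>1$, and with $A\oplus A^\perp$ a splitting for $v_i$, let
\begin{equation}
v_i':=u^{N-d}\;\mathbf 1[N_A\le d]\;\mathbf 1[N_{A^\perp}\le d]\;v_i\;.
\end{equation}
The operator applied to $v_i$ is a product across the splitting, hence $\sum_i\pr{v_i'}\in\mathcal C$.
Moreover,
\begin{equation}
\sum_i\left\|v_i'-\Pi_dv_i\right\|^2\le u^{-2}\Tr\sigma+u^{2d}\Tr\sigma\,\Pi_{>d}\;.
\end{equation}
We let first $\sigma\to R$ and then $u\to\infty$.
Since $\Tr R\,\Pi_{>d}=0$ and $\mathcal C$ is closed, we get $\Pi_dR\,\Pi_d\in\mathcal C$, a contradiction.
\end{proof}
\end{thm}

\section{Conclusions}\label{sec:concl}
Theorem \ref{thm:main} shows that fixing the input spectrum and fixing the input entropy lead to problems of a different nature.
For the Wehrl entropy, the second problem is solved by a product of thermal states.
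From three modes on, the first one can require genuinely multipartite entanglement of arbitrarily high Schmidt number, which no passive transformation removes.
Hence the one-mode rearrangement theorem has no extension to three or more modes with values in the separable states.

Theorem \ref{thm:passive} shows that, under \eqref{eq:cmoe}, the one-mode theorem survives for the output entropy up to an error $2\ln n+O(1)$, uniformly in the spectrum.

Two questions remain open.
The first is the case of two modes, where the resonance of \autoref{sec:resonance} is not available.
The second is the true size of the advantage.
Our construction is perturbative and we have not estimated the gap in \eqref{eq:main}, so the logarithm in Theorem \ref{thm:passive} might be replaceable by a constant.

\appendix

\section{}\label{app:lem}
\begin{lem}\label{lem:stab}
For a unit vector $\psi$ let $\Psi=\pr\psi$, $Q_\psi(z)=|\langle z|\psi\rangle|^2$ and $x_\psi^2=1-\max Q_\psi$.
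There is $c>0$, depending only on $\Phi$, such that
\begin{itemize}
\item $\|\Phi(\Psi)\|_\infty\le1-c\,x_\psi^2$ if $\Phi$ is pure-loss;
\item $F(\Psi)\ge F(\Pi_0)+c\,x_\psi^2$ if $\Phi$ is noisy.
\end{itemize}
\begin{proof}
We use the stability theorem of Frank, Nicola and Tilli (Ref.~\cite{fnt}, Theorem 3 and Remarks 7 and 12).
For any continuous, convex and nonlinear $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$, there is $c>0$, depending on $\varphi$ and $n$, such that
\begin{equation}\label{eq:fnt}
\int\varphi(Q_\psi)\le\int\varphi\left(e^{-|z|^2}\right)-c\,x_\psi^2\;.
\end{equation}
All the integrals are with respect to $\mathrm d^{2n}z/\pi^n$.
The choice $\varphi(u)=u\ln u$ settles the heterodyne measurement.

For $0<\lambda<1$, let $V$ be the Stinespring isometry of $\mathcal E_\lambda^{\otimes n}$, given by $V|z\rangle=|\sqrt\lambda\,z\rangle|\sqrt{1-\lambda}\,z\rangle$.
For unit vectors $\phi$ and $\chi$, H\"older's inequality and \eqref{eq:fnt} give
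\begin{align}\label{eq:holder}
\left\|V^\dag(\phi\otimes\chi)\right\|^2&=\int Q_\phi\left(\sqrt\lambda\,z\right)Q_\chi\left(\sqrt{1-\lambda}\,z\right)\nonumber\\
&\le\left(\frac{\int Q_\phi^{1/\lambda}}{\lambda^n}\right)^\lambda\left(\frac{\int Q_\chi^{1/(1-\lambda)}}{(1-\lambda)^n}\right)^{1-\lambda}\le1-c\left(x_\phi^2+x_\chi^2\right)\;.
\end{align}
If $\|\mathcal E_\lambda^{\otimes n}(\Psi)\|_\infty=1-\eta$, then $|\langle\phi\otimes\chi|V\psi\rangle|^2=1-\eta$ for some $\phi$ and $\chi$.
By \eqref{eq:holder}, $V\psi$ is within $C\sqrt\eta$ of a coherent state, up to a phase.
Since $V^\dag$ sends coherent states to multiples of coherent states, $x_\psi\le C\sqrt\eta$.
This is the first claim.

For $\kappa>1$, the duality $\kappa^n\mathcal A_\kappa^{\otimes n\dag}=\mathcal E_{1/\kappa}^{\otimes n}$ (see Ref.~\cite{depalma}, Theorem 10) gives
\begin{equation}
\kappa^n\|\Phi(\Psi)\|_\infty=\sup_\phi\Tr\left[\mathcal E_\lambda^{\otimes n}(\Psi)\,\mathcal E_{1/\kappa}^{\otimes n}(\pr\phi)\right]\le1-c\,x_\psi^2\;.
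\end{equation}
Here we have used the first claim if $\lambda<1$, and \eqref{eq:holder} with transmissivity $1/\kappa$ if $\lambda=1$.

Let $q_1=\kappa^{-n}>q_2\ge\ldots$ be the eigenvalues of $\Phi(\Pi_0)$.
By the multimode majorization theorem \cite{ghm}, $\Phi(\Pi_0)$ majorizes any output of $\Phi$.
Hence $\Phi(\Psi)$ is majorized by $(q_1-u,\,q_2+u,\,q_3,\ldots)$, where $u=c'x_\psi^2$ and $c'>0$ is so small that $u\le(q_1-q_2)/4$.
The entropy of this sequence is at least $F(\Pi_0)+u\ln\frac{q_1-u}{q_2+u}$, and the second claim follows.
\end{proof}
\end{lem}

\begin{lem}\label{lem:kernel}
Let $\Phi$ be noisy and $\omega=\Phi(\Pi_0)$.
For any state $R$ that commutes with $N$ and has bounded photon number,
\begin{equation}
\Tr\left[\Phi(R)^2\,\omega^{-1}\right]=1+\sum_{l\ge1}t^l\Tr\left(R^{(l)}\right)^2\;.
\end{equation}
\begin{proof}
Let $\Gamma(X)=\omega^{-1/4}\Phi(X)\,\omega^{-1/4}$.
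We first show that
\begin{equation}\label{eq:gauss}
\Tr\left[\Gamma(\pr z)\,\Gamma(\pr{z'})\right]=\exp\left(2\sqrt t\,\operatorname{Re}z^\dag z'\right)\;.
\end{equation}
For the heterodyne measurement this is a Gaussian integral.
For the channels it suffices to consider one mode, where $\Phi(\pr z)$ is $\omega$ displaced by $\sqrt a\,z$.
With $q=b/(b+1)$ and $u=\sqrt a\,(1-q)\,q^{-1/4}z$ we get
\begin{equation}\label{eq:Gamma}
\Gamma(\pr z)=e^{-a(1-q)|z|^2}\,e^{u\hat a^\dag}\omega^{1/2}\,e^{\bar u\hat a}\;.
\end{equation}
The operator $e^{u\hat a^\dag}\omega^{1/2}e^{\bar u\hat a}$ equals $e^{|u|^2/(1-\sqrt q)}$ times $\omega^{1/2}$ displaced by $u/(1-\sqrt q)$.
Two copies of $\omega^{1/2}$ with relative displacement $v$ have overlap $\exp\left(-|v|^2\frac{1-\sqrt q}{1+\sqrt q}\right)$.
Collecting the exponents gives \eqref{eq:gauss}.

Expanding \eqref{eq:gauss}, we get for coherent states $X$ and $Y$
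\begin{equation}
\Tr\left[\Gamma(X)\,\Gamma(Y)\right]=\sum_{\mu,\nu}\frac{t^{(|\mu|+|\nu|)/2}}{\mu!\,\nu!}\Tr\left[\hat a^\mu X\hat a^{\dag\nu}\right]\Tr\left[\hat a^\nu Y\hat a^{\dag\mu}\right]\;.
\end{equation}
The explicit expressions show that $z\mapsto\Gamma(\pr z)$ is real analytic in the $2$-norm.
Any operator with bounded photon number is a finite linear combination of derivatives of $\pr z$ at $z=0$, so the identity extends to $X=Y=R$.
Then only the terms with $|\mu|=|\nu|$ survive, and $\Phi(R)$ commutes with $\omega$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:pair}
Let $n\ge3$ and $c_0>0$.
For any large enough $m$, \eqref{eq:pair} holds for all the positive weights such that
\begin{equation}\label{eq:ratio}
c_0\le\frac{w_{l+1}}{w_l}\le\frac{d}{c_0\,(d-l)}\;,\qquad l=1,\ldots,d-2\;.
\end{equation}
\begin{proof}
Let $\alpha=\alpha(0)$ and $\beta=\alpha(1)$.
With sums over $0<|\mu|<d$, \eqref{eq:rdm} gives
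\begin{equation}
B(Z,Z)=\sum_\mu w_{|\mu|}\left(\binom\alpha\mu-\binom\beta\mu\right)^2\;,\qquad B(X,X)=2\sum_\mu w_{d-|\mu|}\binom\alpha\mu\binom\beta\mu\;.
\end{equation}
We compare both with
\begin{equation}
\Sigma:=\sum_\mu w_{|\mu|}\binom\alpha\mu^2=\sum_\mu w_{d-|\mu|}\binom\alpha\mu^2\;.
\end{equation}
Let $u_l=w_l\binom dl^2$ and $u_*=\max_lu_l$.
On $\{|\mu|=l\}$, both $\binom\alpha\mu/\binom dl$ and $\binom\beta\mu/\binom dl$ are hypergeometric probability distributions.
In particular, the Cauchy--Schwarz inequality gives $\Sigma\ge(d+1)^{-n}u_*$.

We have $u_{l+1}/u_l=(w_{l+1}/w_l)\,(d-l)^2/(l+1)^2$.
By \eqref{eq:ratio}, there is $\eta>0$ depending only on $c_0$ such that, for large $d$, this ratio is at least $2$ for $l\le2\eta d$ and at most $1/2$ for $l\ge(1-2\eta)d$.
Hence $u_l\le2^{1-\eta d}u_*$ for $l\notin[\eta d,(1-\eta)d]$.

We call $\mu$ typical if $\eta d\le|\mu|\le(1-\eta)d$ and $\left|\mu_p-|\mu|/n\right|\le d^{2/3}$ for all $p$.
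If the second condition fails, Hoeffding's inequality for sampling without replacement \cite{hoeffding} bounds both hypergeometric probabilities by $2e^{-d^{1/3}}$ for large $d$.
There are at most $(d+1)^n$ terms, so the atypical $\mu$ contribute $o(\Sigma)$ to each of the sums above.

Uniformly over the typical $\mu$,
\begin{equation}
\binom\beta\mu\Big/\binom\alpha\mu=(1+o(1))\prod_{p=1}^n\left(1-\frac{|\mu|}d\right)^{-\xi_p}=1+o(1)\;,
\end{equation}
since the entries of $\xi$ sum to zero.
Therefore $B(Z,Z)=o(\Sigma)$ and $B(X,X)=(2+o(1))\,\Sigma$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:weights}
The weights \eqref{eq:weights} satisfy \eqref{eq:ratio} with $c_0$ depending only on $\lambda$.
\begin{proof}
Let $u=(1-\lambda)/2$.
From \eqref{eq:rdm} and \eqref{eq:loss}, $\sigma_l=(\lambda/2)^l\,T_l$ with
\begin{equation}
T_l=\sum_{i=0}^{d-1-l}\binom{n+l+i-1}{i}u^i\;,\qquad\text{so that}\qquad\frac{w_{l+1}}{w_l}=\frac{2\lambda}{(1-\lambda)^2}\,\frac{T_l}{T_{l+1}}\;.
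\end{equation}
Pascal's rule gives $T_l\ge(1-u)\,T_{l+1}$.
Each term of $T_l$ but the last is at most the term of $T_{l+1}$ with the same $i$.
The last term of $T_l$ is $u\,(n+l)/(d-1-l)$ times the last term of $T_{l+1}$.
Hence, for $l\le d-2$,
\begin{equation}
\frac12\le\frac{T_l}{T_{l+1}}\le\frac{n+d-1}{d-1-l}\le\frac{4d}{d-l}\;.
\end{equation}
\end{proof}
\end{lem}

\begin{thebibliography}{99}
\bibitem{holevo} A. S. Holevo, \emph{Quantum Systems, Channels, Information} (De Gruyter, 2013).
\bibitem{wehrl} A. Wehrl, On the relation between classical and quantum-mechanical entropy, Rep. Math. Phys. \textbf{16}, 353 (1979).
\bibitem{lieb} E. H. Lieb, Proof of an entropy conjecture of Wehrl, Commun. Math. Phys. \textbf{62}, 35 (1978).
\bibitem{passive} G. De Palma, D. Trevisan and V. Giovannetti, Passive states optimize the output of bosonic Gaussian quantum channels, IEEE Trans. Inf. Theory \textbf{62}, 2895 (2016).
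\bibitem{depalma} G. De Palma, The Wehrl entropy has Gaussian optimizers, arXiv:1703.02552.
\bibitem{onemode} G. De Palma, D. Trevisan and V. Giovannetti, Gaussian states minimize the output entropy of one-mode quantum Gaussian channels, arXiv:1610.09970.
\bibitem{abreu1} L. D. Abreu, The isoperimetric inequality for the Ky Fan norm, arXiv:2607.28376.
\bibitem{abreu2} L. D. Abreu, Isospectral majorization and isoperimetric inequalities for coherent states on the Bloch sphere, arXiv:2608.12248.
\bibitem{source} G. De Palma, D. Trevisan and V. Giovannetti, Multimode Gaussian optimizers for the Wehrl entropy and quantum Gaussian channels, arXiv:1705.00499.
\bibitem{eb} G. De Palma, New lower bounds to the output entropy of multi-mode quantum Gaussian channels, arXiv:1805.12469.
\bibitem{epni} OpenAI, The entropy photon-number inequality, preprint (September 2026), github.com/openai/math.
\bibitem{beigi} S. Beigi and H. Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic systems, arXiv:2610.28902.
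\bibitem{lossy} G. De Palma, A. Mari, S. Lloyd and V. Giovannetti, Passive states as optimal inputs for single-jump lossy quantum channels, arXiv:1603.05798.
\bibitem{terhal} B. M. Terhal and P. Horodecki, Schmidt number for density matrices, Phys. Rev. A \textbf{61}, 040301 (2000).
\bibitem{sperling} J. Sperling, A. Perez-Leija, K. Busch and C. Silberhorn, Mode-independent quantum entanglement for light, Phys. Rev. A \textbf{100}, 062129 (2019).
\bibitem{macwilliams} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes} (North-Holland, 1977).
\bibitem{fnt} R. L. Frank, F. Nicola and P. Tilli, The generalized Wehrl entropy bound in quantitative form, arXiv:2307.14089.
\bibitem{ghm} V. Giovannetti, A. S. Holevo and A. Mari, Majorization and additivity for multimode bosonic Gaussian channels, arXiv:1405.4066.
\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).
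\end{thebibliography}

\end{document}
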